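\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Sw}{\mathsf{Sw}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Memory Complexity of Learning Parametric Quantum Circuits from Quantum Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-qubit circuit with $n^c$ gates is PAC (probably approximately correct) learnable from polynomially many pairs of input and output states. We determine, up to logarithmic factors, how large a quantum computer this takes. Suppose that the training states come from black boxes that may be called polynomially many times, and that running time is unrestricted. Then, for every fixed $c\ge1$ and constant accuracy and confidence, $\tilde\Theta(n^{c+1})$ qubits are necessary and sufficient. This is about $n$ times the description length of the circuit. The lower bound needs no computational assumption. It allows unlimited classical memory, reuse of the training set, and controlled and inverse state preparation. For $c>1$ and Haar-random inputs, we construct a distribution of circuits for which a learner with $S$ qubits needs $2^{\Omega(\min\{n,\,n^{c+1}/(S\log^3n)\})}$ calls merely to tell correct labels from random ones. On these instances, variational training on $O(n)$ qubits needs exponentially many state preparations, whatever the ansatz, cost function and optimizer.
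\end{abstract}

\section{Introduction}

One of the most natural goals of quantum machine learning \cite{Biamonte} is to learn from data that are themselves quantum. A basic example is to infer an unknown circuit from pairs of input and output states. The usual proposal is variational \cite{Cerezo}. A quantum processor prepares a few training states at a time, runs a parametrized circuit on them and measures a loss, while a classical computer stores the results and updates the parameters. Much of the appeal of this scheme is that the processor need only be about as wide as one training example.

The statistical side of the task is well understood within Valiant's PAC model \cite{Valiant}. Chung and Lin \cite{ChungLin} treated finite classes of quantum channels. Cai, Ye and Deng \cite{CYD} constructed a universal ansatz for the $n$-qubit circuits with $n^c$ gates, and proved that empirical risk minimization over it succeeds with $\tilde O(n^{c+1})$ training pairs. Caro \textit{et al}.\ \cite{Caro} obtained generalization bounds that are nearly linear in the number of gates. Zhao \textit{et al}.\ \cite{Zhao} showed that a nearly linear number of queries is optimal for average-case learning when the learner chooses the inputs. These results count examples or calls to the circuit. They do not say what machine is needed to extract a hypothesis from training states that the learner did not choose and cannot describe. In particular, they leave open whether $O(n)$ qubits and polynomially many state preparations suffice if the classical computer is powerful enough.

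In this paper we show that they do not, and we find the number of qubits that is required. We prove two theorems. 1) There is an explicit distribution of circuits with $G$ gates such that, on Haar-random inputs, a learner with $S$ qubits and $T\le2^{\gamma n}$ calls to the training data cannot distinguish correct labels from random ones unless $S\log T=\tilde\Omega(nG)$. Here $\gamma>0$ is a constant, and $G$ may range from slightly superlinear to exponential in $n$. 2) With polynomially many calls and unrestricted time, PAC learning the circuits with $n^c$ gates to constant accuracy takes $\tilde\Theta(n^{c+1})$ qubits. Since $\tilde O(n^c)$ examples suffice and each occupies $2n$ qubits, the learner essentially needs room to hold a whole training set coherently. The lower bound is our main contribution. The upper bound also follows from recent work on selecting the best of many observables \cite{COPW}.

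\section{Results}

\subsection{Notation and the learning model}

Let $d=2^n$ and $\cH=\mathbb{C}^d$. The concept class $\cC_{n,G}$ consists of the $n$-qubit circuits with at most $G$ unitary gates, each acting on at most $b$ qubits, where $b\ge2$ is a constant. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm or the Euclidean norm, and $\log$ for the logarithm to base two.

A training set for $U\in\cC_{n,G}$ consists of pairs $(x_1,y_1),\dots,(x_m,y_m)$. The unit vectors $x_i$ are drawn independently from a distribution $P$, and $y_i=Ux_i$. As in Ref.~\cite{CYD}, the loss is the trace distance. We allow the hypothesis $h$ to be any quantum channel, so that its risk is
\[
R(h)=\E_{x\sim P}\ \tfrac12\big\|h(\proj{x})-U\proj{x}U^\dagger\big\|_1 .
\]
A learner \emph{$(\epsilon,\delta)$-PAC learns} the class if, for all $U$ and $P$, it achieves $R(h)\le\epsilon$ with probability at least $1-\delta$.

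Measuring a training state disturbs it, so we must say how the learner obtains the states. We give it the canonical preparation oracle \cite{Kretschmer} for each of them. Add a flag qubit, identify $\cH$ with the subspace where the flag is $0$, and let $\ket{\bot}=\ket{1}\ket{0^n}$. For $v\in\cH$ put
\[
\ket{\hat v}=\frac{\ket{\bot}-\ket{v}}{\sqrt2},\qquad O_v=I-2\proj{\hat v}.
\]
For a unit vector $v$, the unitary $O_v$ exchanges $\ket\bot$ and $\ket v$ and is its own inverse. It can therefore prepare a copy of $v$, undo the preparation, or be used to reflect about $v$.

\begin{definition}
An \emph{$(S,T)$-learner} has $S\ge n+1$ qubits, uses $m\le T$ training pairs, and makes at most $T$ queries. A query applies
\[
Q_0\otimes I+\sum_v Q_v\otimes O_v
\]
to its qubits. Here $v$ runs over the $2m$ training states, and the $Q$'s are mutually orthogonal projectors on $S-n-1$ qubits that sum to the identity. Before, between and after the queries, the learner may apply any quantum instrument with finitely many outcomes to its $S$ qubits. It keeps all outcomes in a classical record, on which later instruments and projectors may depend. Its final record, together with its remaining qubits if it wishes, serves as the program for the hypothesis $h$.
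\end{definition}

The instruments may use any number of temporary ancillas and any amount of time, and the record may have any length. The model covers swap tests, echo tests, parameter-shift gradients, amplitude estimation, repeated epochs and access to the examples in superposition.

\subsection{A family of hard circuits}

Divide the qubits into small blocks by setting
\[
\xi=\lceil8\log G\rceil,\qquad q=2^\xi\ge G^8,\qquad \beta=\lfloor n/\xi\rfloor .
\]
There are $\beta$ blocks of $\xi$ qubits, and the remaining qubits are idle. We will always have $\xi\le n$, so that $\beta\xi\ge n/2$.

An \emph{elementary phase} is a random function on $\mathbb{F}_2^\xi$, chosen as follows. Pick $l\in\{1,\dots,\xi+1\}$, an affine map $\alpha:\mathbb{F}_2^\xi\to\mathbb{F}_2^l$ and an angle $\varphi\in[0,2\pi)$, all uniformly. The function equals $\varphi$ where $\alpha(z)=0$, and it vanishes elsewhere. For an integer $t$, a \emph{random phase function} $f$ is a sum of $11t\xi^2$ independent elementary phases. Write $D_f=\sum_ze^{\mathrm{i}f(z)}\proj z$, and let $H$ be the Hadamard gate. Our distribution $\mu$ is the law of
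\begin{equation}\label{eq:ensemble}
U=\bigotimes_{p=1}^{\beta}W_pD_{f_p},\qquad W_p=D_{\tilde f_p}H^{\otimes\xi},
\end{equation}
where all the $f_p$ and $\tilde f_p$ are independent random phase functions.

By Proposition~\ref{prop:block} in Appendix~\ref{app:circuits}, the circuit has at most $C_1tn\xi^3$ gates for an absolute constant $C_1\ge1$. We take
\begin{equation}\label{eq:t}
t=\big\lfloor G/(C_1n\xi^3)\big\rfloor ,
\end{equation}
so that $U\in\cC_{n,G}$. The hypothesis of Theorem~\ref{thm:lower} below ensures $t\ge16$.

The ingredients are familiar. The phases form a small-bias distribution \cite{NaorNaor}, obtained here by isolation \cite{VV}, and alternating diagonal and Hadamard layers are used to build unitary designs \cite{Nakata}. The property we need is Proposition~\ref{prop:expand}. Roughly, for $k\le G$, a tensor product of $k$ factors $U$ or $U^\dagger$ moves any fixed subspace of dimension at most $2^{kn/64}$ almost entirely out of itself. This holds even when the dimension of the subspace far exceeds the number of distinguishable circuits, which is the source of the extra factor $n$ in our bound.

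\subsection{The tradeoff between qubits and queries}

Let the inputs be Haar random, that is, uniform on the unit sphere of $\cH$. Denote by $p_U$ the distribution of the learner's final record when $y_i=Ux_i$. Denote by $p_0$ its distribution when all the $x_i$ and $y_i$ are independent and Haar random.

\begin{theorem}\label{thm:lower}
There are absolute constants $C_0,\gamma>0$ with the following property. Let $G\ge2$ satisfy $C_0n\log^3G\le G\le2^{n/9}$, and put
\[
\kappa=\min\Big\{n,\ \frac{nG}{S\log^3G}\Big\}.
\]
For Haar-random inputs, every $(S,T)$-learner with $T\le2^{\gamma\kappa}$ satisfies
\[
\E_{U\sim\mu}\,\TV(p_U,p_0)\le C_02^{-\gamma\kappa}
\qquad\text{and}\qquad
\E\,R(h)\ge1-C_02^{-\gamma\kappa}.
\]
The second expectation is over $U\sim\mu$, the training set and the record.
\end{theorem}

\begin{proof}
The idea is as follows. We replace the oracles by a stream of states, and expand the average state of the stream in diagrams. The circuit enters a diagram only through arrows that join an input to an output. A diagram with a few such arrows has little effect on the final record. A diagram with many is cut at the first moment when about $200S/n$ of them have been completed. If few arrows cross the cut, the completed ones cannot fit through the memory. If many arrows cross it, those cannot fit through the memory. All other arrows are summed back into product states, so that we pay only for the positions of the arrows singled out in this way.

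\emph{Step 1: parameters.} Put
\[
s=\lceil S/n\rceil,\quad K=192s,\quad \kappa_0=\min\{n,tn/s\},\quad u=2^{-\kappa_0},\quad \gamma_1=10^{-6}.
\]
We have $\xi\le9\log G\le n$, and $t\ge16$ if $C_0$ is large. Since $s\le2S/n$, equation (\ref{eq:t}) gives $\kappa_0=\Omega(\kappa)$. For the first assertion it therefore suffices to show that
\begin{equation}\label{eq:goal}
T\le u^{-\gamma_1}\quad\Longrightarrow\quad\E_U\,\TV(p_U,p_0)\le87u^{\gamma_1}.
\end{equation}
We may assume $u^{-\gamma_1}\ge4$, since otherwise the conclusion is trivial. Then $\kappa_0\ge2\cdot10^6$, and so $K+1\le193s\le tn\le G$. Set $\ell=\lceil u^{-3\gamma_1}\rceil$ and $N=2T^2\ell$. These satisfy
\begin{equation}\label{eq:N}
N\le u^{-6\gamma_1}\le\sqrt d/2 .
\end{equation}

\emph{Step 2: a Gaussian stream.} Consider $N$ registers of $n+1$ qubits. Register $i$ has an example index $e(i)$ and a type $\sigma(i)$, which is $0$ for an input and $1$ for an output. Let $\zeta_{e,\sigma}$ be independent circular complex Gaussian vectors in $\cH$ with covariance $I/d$. Define
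\begin{equation}\label{eq:rho}
\rho_U=\E\bigotimes_{i=1}^N\proj{\hat g_i}\qquad\text{with}\quad g_i=U^{\sigma(i)}\zeta_{e(i),0}.
\end{equation}
Define $\rho_0$ in the same way with $g_i=\zeta_{e(i),\sigma(i)}$. A \emph{streaming measurement} reads the registers in order, keeps $S$ qubits and a classical record between registers, and ends with a classical outcome. Proposition~\ref{prop:stream} in Appendix~\ref{app:stream} provides labels $e,\sigma$ and a streaming measurement $\Lambda$, independent of $U$, such that
\begin{equation}\label{eq:reduce}
2\TV(p_U,p_0)\le\frac{160T^2}{\ell}+\frac{6N}{\sqrt d}+\|\Lambda(\rho_U-\rho_0)\|_1 .
\end{equation}

\emph{Step 3: diagrams.} An \emph{arrow} $i\to i'$ is an ordered pair of registers, possibly equal, with $e(i)=e(i')$. Its tail is $i$ and its head is $i'$. It is \emph{mixed} if $\sigma(i)\ne\sigma(i')$. A \emph{diagram} $\Delta$ is a set of arrows with distinct tails and distinct heads. Let $X_\Delta$ be the tensor product of the following factors:
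\begin{itemize}
\item for each arrow $i\to i'$, the map $U^{\sigma(i')-\sigma(i)}/d$ from the subspace $\cH$ of register $i$ to the subspace $\cH$ of register $i'$;
\item a bra $\bra\bot$ on each register that is not a tail;
\item a ket $\ket\bot$ on each register that is not a head.
\end{itemize}
The map attached to an arrow is the covariance $\E\,\ket{g_{i'}}\bra{g_i}$. Expand each ket and bra in (\ref{eq:rho}) into its two summands and apply Wick's formula. The minus signs cancel in pairs, and we obtain $\rho_U=2^{-N}\sum_\Delta X_\Delta$. In the same way, $\rho_0$ is the part of this sum with no mixed arrows.

\emph{Step 4: grouping.} Let $\Delta$ have at least one mixed arrow. If it has fewer than $K$, set $\tau=N$. Otherwise let $\tau$ be the least integer such that at least $K$ mixed arrows have both ends in $\{1,\dots,\tau\}$. Call these registers the \emph{past} and the others the \emph{future}. The \emph{marked set} $\Sigma$ of $\Delta$ consists of the $k$ mixed arrows inside the past and the $j$ arrows, mixed or not, between the past and the future. At most two arrows touch any register. Hence either $1\le k<K$ and $j=0$, or $k\in\{K,K+1\}$.

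The set $\Sigma$ determines $\tau$ by the same rule. A diagram has marked set $\Sigma$ exactly when it contains $\Sigma$ and each of its other arrows is either unmixed and inside the past, or inside the future. Let $Y_\Sigma$ be the sum of $2^{-N}X_\Delta$ over these diagrams, so that $\rho_U-\rho_0=\sum_\Sigma Y_\Sigma$. Proposition~\ref{prop:class} in Appendix~\ref{app:stream} states that
\begin{equation}\label{eq:class}
\E_U\|\Lambda(Y_\Sigma)\|_1\le\min\big\{\eta(k,rd^{j}),\ rd^{-j/2}\big\},
\end{equation}
where
\begin{equation}\label{eq:eta}
\eta(k,r)=2^{-tn/128}+\big(r\,2^{-kn/32}\big)^{1/8}.
\end{equation}
Here one may take $r=2^S\le d^s$ in all cases, and $r=1$ when $\tau=N$.

\emph{Step 5: summation.} There are at most $N^{2a}$ nonempty sets of at most $a$ arrows. Also $2^{-tn}\le u^s$ and $1/d\le u$. We distinguish three kinds of marked sets.
\begin{itemize}
\item If $k<K$, then (\ref{eq:class}) is at most $\eta(k,1)\le u^{s/128}+u^{k/256}$. These sets contribute at most $(N^{400}u^{1/128})^s+\sum_{k\ge1}(N^2u^{1/256})^k$.
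\item If $k\ge K$ and $j<4s$, then $rd^j\le d^{5s}$ and $2^{-kn/32}\le d^{-6s}$, so (\ref{eq:class}) is at most $2u^{s/128}$. Such a set has at most $196s$ arrows. These sets contribute at most $2(N^{400}u^{1/128})^s$.
\item If $k\ge K$ and $j\ge4s$, then (\ref{eq:class}) is at most $d^{s-j/2}\le u^{j/4}$. Such a set has at most $193s+j\le50j$ arrows. These sets contribute at most $\sum_{j\ge1}(N^{100}u^{1/4})^j$.
\end{itemize}
By (\ref{eq:N}), each of $N^{400}u^{1/128}$, $N^2u^{1/256}$ and $N^{100}u^{1/4}$ is at most $u^{1/300}\le1/2$. The total is thus at most $7u^{1/300}$. Substituting in (\ref{eq:reduce}) gives
\[
2\,\E_U\TV(p_U,p_0)\le160u^{\gamma_1}+6u^{1/2-6\gamma_1}+7u^{1/300}\le173u^{\gamma_1},
\]
which proves (\ref{eq:goal}).

\emph{Step 6: the risk.} Extend the learner by a test on one new pair $(x,y)$. Prepare $x$, apply $h$, prepare $y$, and record the result of a swap test. The extension is a $(2S,T+2)$-learner, so its value of $\kappa$ is at least half the original one. The test accepts with probability $(1+\bar F)/2$, where $\bar F=\E\bra yh(\proj x)\ket y$. With independent labels, $\bar F=1/d$. With correct labels and $U\sim\mu$, the first assertion therefore gives $\bar F\le1/d+O(2^{-\Omega(\kappa)})$. The trace distance between a state $\omega$ and $\proj y$ is at least $1-\bra y\omega\ket y$, so $\E R(h)\ge1-\bar F$. Decreasing $\gamma$ and increasing $C_0$ completes the proof.
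\end{proof}

For $G=n^c$ with $c>1$, any learner with $O(n^c/\log^3n)$ qubits thus needs $2^{\Omega(n)}$ queries. This includes every way of training the ansatz of Ref.~\cite{CYD} on $O(n)$ qubits. There is no conflict with the theorem of that paper, which says that a minimizer of the empirical risk generalizes. Theorem~\ref{thm:lower} says that a small quantum computer cannot find such a minimizer without going back to the data exponentially often.

\subsection{The number of qubits needed for PAC learning}

\begin{theorem}\label{thm:threshold}
Fix $c\ge1$ and $\epsilon,\delta\in(0,1)$, and let $G=\lfloor n^c\rfloor$.
\begin{enumerate}
\item[(a)] The class $\cC_{n,G}$ is $(\epsilon,\delta)$-PAC learned by an $(S,T)$-learner with $S=O(n^{c+1}\log n)$ and $T=O(n^c\log n)$ that prepares each training state at most once.
\item[(b)] Every family of $(S,T)$-learners that $(\epsilon,\delta)$-PAC learns $\cC_{n,G}$ with $T\le\mathrm{poly}(n)$ has $S=\Omega(n^{c+1}/\log^4n)$ if $c>1$, and $S=\Omega(n^2/\log^7n)$ if $c=1$.
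\end{enumerate}
The implied constants may depend on $b,c,\epsilon,\delta$ and the polynomial bounding $T$.
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:upper} in Appendix~\ref{app:upper}.

For (b), the PAC guarantee gives $\E R(h)\le1-(1-\epsilon)(1-\delta)$. Suppose $c>1$, so that Theorem~\ref{thm:lower} applies for large $n$. Then either $T>2^{\gamma\kappa}$ or $C_02^{-\gamma\kappa}\ge(1-\epsilon)(1-\delta)$. In both cases $\kappa=O(\log n)$. For large $n$ this forces $nG/(S\log^3G)=O(\log n)$, as claimed.

If $c=1$, use only $n'=\lfloor n/(C_0\log^3n)\rfloor$ qubits, and pad all training states with zeros. The oracle for a padded state is the $n'$-qubit oracle controlled on the padding being zero. Discarding the padding from a prediction does not increase the loss. We therefore obtain an $(S,T)$-learner for $\cC_{n',n}$, to which Theorem~\ref{thm:lower} applies. The same argument gives $n'n/(S\log^3n)=O(\log n)$.
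\end{proof}

We now compare these results with the closest earlier work. First, Chen, Cotler, Huang and Li \cite{CCHL} and Chen, Gong and Ye \cite{CGY} proved tradeoffs between copies and quantum memory when classical memory is free, for memories smaller than one copy. Anshu, Landau and Liu \cite{ALL} showed that comparing two unknown states without quantum communication takes exponentially many copies. Recent work treats stabilizer states \cite{AS}, process tomography \cite{BGM} and property estimation \cite{TaoShen}, and gives a memory hierarchy beyond one copy for estimating particular quantities of a pure state \cite{Hierarchy}. Our theorem concerns circuit learning from examples, locates a threshold of $\tilde\Theta(G)$ whole examples, and holds against coherent, invertible access to a fixed training set.

Second, a memory bound of the form ``description length times example length'' goes back to Raz's theorem on parity learning \cite{Raz}. It was extended to hybrid memory by Liu, Raz and Zhan \cite{LRZ}, and to fully quantum memory by Hamoudi \cite{Hamoudi}. There the samples are classical, each is seen once, and classical memory is charged. Those problems become easy when classical storage is free. Here both classical storage and reuse are allowed.

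Third, the known obstacles to variational training include NP-hardness \cite{Bittel} and barren plateaus \cite{McClean}. Holmes \textit{et al}.\ \cite{Holmes} showed that scrambling targets produce barren plateaus for any ansatz. These are statements about computation or about a cost landscape. Theorem~\ref{thm:lower} shows that, on our instances, the entire measurement record is nearly independent of the target, so that no post-processing can help.

\section{Discussion}

The lower bound depends on the inputs being unknown to the learner. Suppose that each $x_i$ comes with a classical description. A random Clifford measurement of $y_i$ then gives an unbiased estimate of $|\bra{y_i}V\ket{x_i}|^2$, with bounded variance, for every candidate $V$ at once \cite{HKP}. Median-of-means estimation over a net of circuits learns the class to constant accuracy with $O(n)$ qubits and $O(G\log(nG))$ examples. For polynomial $G$, the circuits (\ref{eq:ensemble}) can even be learned in polynomial time from chosen inputs, by tomography of each block. The cost in qubits therefore comes from the inputs being quantum data.

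The inputs need not be exponentially complex, however. The simulation in Proposition~\ref{prop:stream} sees only their first $N$ moments, and for a given polynomial $T$ one can take $N$ polynomial at an inverse-polynomial cost in error. A sufficiently accurate $N$-design with a random global phase then serves equally well, and such designs have polynomial-size circuits \cite{BHH}.

Several questions remain. We do not know whether the tradeoff in Theorem~\ref{thm:lower} is tight for $G\ll S\ll nG$. It may be that $2^{\Omega(n)}$ queries are needed almost up to the threshold. We have not determined how the number of qubits depends on a small error $\epsilon$. Also, the learner in Theorem~\ref{thm:threshold}(a) is not computationally efficient.

To summarize, PAC learning of circuits with $n^c$ gates to constant accuracy, from polynomially many uses of black-box training states, takes $\tilde\Theta(n^{c+1})$ qubits. Classical memory and computation cannot substitute for these qubits.

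\appendix

\section{Properties of the hard circuits}\label{app:circuits}

Throughout this appendix, $16\le t\le G\le q^{1/8}$ and $\beta\xi\ge n/2$. We use one standard fact about circuits.

\begin{lemma}[\cite{Barenco}, Corollary 7.6]\label{lem:barenco}
A single-qubit unitary controlled on $l-1$ other qubits can be implemented exactly, without ancillas, by $O(l^2)$ single-qubit and CNOT gates.
\end{lemma}

Call two $q\times q$ unitaries $W,W'$ \emph{unbiased} if every entry of $W^\dagger W'$ has modulus at most $q^{-1/4}$. For $\chi:\mathbb{F}_2^\xi\to\mathbb{Z}$, write $\chi\cdot f=\sum_z\chi(z)f(z)$.

\begin{proposition}\label{prop:block}
\begin{enumerate}
\item The circuit (\ref{eq:ensemble}) can be implemented exactly, without ancillas, by $O(tn\xi^3)$ one- and two-qubit gates.
\item A random phase function satisfies $|\E e^{\mathrm{i}\chi\cdot f}|\le q^{-t}$ for every $\chi\ne0$.
\item Two independent copies of $W_p$ are unbiased except with probability at most $2q^{-5t/16}$.
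\end{enumerate}
\end{proposition}

\begin{proof}
1. The set $\alpha^{-1}(0)$ is empty or an affine subspace. In the latter case, Gaussian elimination gives $O(\xi^2)$ CNOT and NOT gates that map it to a set of the form $\{z:z_1=\dots=z_{l'}=1\}$. Apply these gates, apply the phase using Lemma~\ref{lem:barenco}, and undo them. An elementary phase thus costs $O(\xi^2)$ gates, and a block costs $O(t\xi^4)$. There are at most $n/\xi$ blocks.

2. For one elementary phase, averaging over $\varphi$ shows that the expectation equals the probability that $\sum_{\alpha(z)=0}\chi(z)=0$. This event fails if $\alpha$ vanishes at exactly one point of the support of $\chi$. For one of the $\xi+1$ values of $l$, the number $\lambda=2^{-l}|\operatorname{supp}\chi|$ lies in $(1/4,1/2]$. The values $\alpha(z)$ are uniform and pairwise independent. For that $l$, the probability of exactly one zero in the support is therefore at least $\lambda-\lambda^2\ge3/16$. Since $3/(16(\xi+1))\ge1/(11\xi)$, the expectation lies in $[0,1-1/(11\xi)]$. Its power with exponent $11t\xi^2$ is at most $e^{-t\xi}\le q^{-t}$.

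3. Let $f,f'$ be the two phase functions. Each entry of $W^\dagger W'$ is one of the $q$ numbers
\[
w(z')=q^{-1}\sum_z(-1)^{z\cdot z'}e^{\mathrm{i}(f'(z)-f(z))}.
\]
Expand $|w(z')|^{2t}$ as a sum over pairs of $t$-tuples. At most $t!\,q^t$ pairs are rearrangements of each other, and part 2 applies to all the other pairs. Thus
\[
\E|w(z')|^{2t}\le t!\,q^{-t}+q^{-t}\le2q^{-7t/8}.
\]
Markov's inequality and a union bound give a failure probability of at most $q\cdot q^{t/2}\cdot2q^{-7t/8}\le2q^{-5t/16}$, where we used $t\ge16$.
\end{proof}

The next proposition is the central estimate. Averaging over the phases $f_p$ dephases an operator in a basis determined by $W$. An operator of low rank cannot survive dephasing in two unbiased bases, so it survives for very few $W$. The use of an uncertainty relation against limited memory is in the spirit of Ref.~\cite{DFSS}.

\begin{proposition}\label{prop:expand}
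Let $1\le k\le G$, and let $M_U$ be a tensor product of $k$ factors, each equal to $U$ or $U^\dagger$, in a fixed pattern. Let $\mathcal{K}$ be a finite-dimensional space, and let $A,B$ be fixed linear maps with domain $\cH^{\otimes k}\otimes\mathcal{K}$ and rank at most $r$. Then, with $\eta$ as in (\ref{eq:eta}),
\[
\E_{U\sim\mu}\big\|A(M_U\otimes I)B^\dagger\big\|_1\le\eta(k,r)\,\|A\|_2\|B\|_2 .
\]
\end{proposition}

\begin{proof}
We omit identity factors and count the idle qubits as part of $\mathcal{K}$. By taking the adjoint and reordering the factors, we may assume $M_U=U^{\otimes a}\otimes(U^\dagger)^{\otimes(k-a)}$ with $a\ge k/2$. Normalize $\|A\|_2=\|B\|_2=1$, and put $X=(A^\dagger A)^{1/2}$ and $Y=(B^\dagger B)^{1/2}$. Then $\|X\|_2=\|Y\|_2=1$ and $\tr X\le\sqrt r$. H\"older's inequality with exponents $4,2,4$ gives
\begin{equation}\label{eq:holder}
\|AM_UB^\dagger\|_1=\|XM_UY\|_1\le\|X^{1/2}M_UY^{1/2}\|_2=\big(\tr XM_UYM_U^\dagger\big)^{1/2}.
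\end{equation}

\emph{Averaging over the phases.} Write $U=WD$, with $W=\bigotimes_pW_p$ and $D=\bigotimes_pD_{f_p}$. Then $M_U=\Gamma M_W$, where
\[
\Gamma=(WDW^\dagger)^{\otimes a}\otimes(D^\dagger)^{\otimes(k-a)}.
\]
Since $M_WYM_W^\dagger$ has unit $2$-norm and does not depend on $D$,
\begin{equation}\label{eq:cs}
\E_D\tr XM_UYM_U^\dagger\le\|\E_D\Gamma^\dagger X\Gamma\|_2 .
\end{equation}

Consider the $k$ copies of block $p$. For $\mathbf z\in(\mathbb{F}_2^\xi)^a$ and $\mathbf z'\in(\mathbb{F}_2^\xi)^{k-a}$, define the \emph{weight} of $(\mathbf z,\mathbf z')$ to be the function $\chi$ that counts the occurrences of each string in $\mathbf z$ minus its occurrences in $\mathbf z'$. Let $\Pi^{W_p}_\chi$ project onto the span of the vectors $W_p^{\otimes a}\ket{\mathbf z}\otimes\ket{\mathbf z'}$ of weight $\chi$. Then
\[
\Gamma=\bigotimes_p\sum_\chi e^{\mathrm{i}\chi\cdot f_p}\,\Pi_\chi^{W_p}.
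\]
For a list $\vec\chi$ of weights, put $\Pi_{\vec\chi}=\bigotimes_p\Pi^{W_p}_{\chi_p}$. The operators $\Pi_{\vec\chi}X\Pi_{\vec\chi'}$ are mutually orthogonal in the Hilbert--Schmidt inner product. By Proposition~\ref{prop:block}, averaging over $D$ multiplies each of them by a number of modulus at most $q^{-t|\{p:\chi_p\ne\chi'_p\}|}$.

Let $J$ be a random set that contains each block independently with probability $1-q^{-t}$. Let $\cP_{W,J}$ apply the pinching $Z\mapsto\sum_\chi\Pi_\chi^{W_p}Z\Pi_\chi^{W_p}$ for every $p\in J$. We obtain
\begin{equation}\label{eq:pinch}
\|\E_D\Gamma^\dagger X\Gamma\|_2^2\le\sum_{\vec\chi,\vec\chi'}q^{-t|\{p:\chi_p\ne\chi'_p\}|}\,\|\Pi_{\vec\chi}X\Pi_{\vec\chi'}\|_2^2=\E_J\tr\big[X\cP_{W,J}(X)\big].
\end{equation}
The average of the right side over $W$ is at most $\|\E_{W,J}\cP_{W,J}(X)\|_2$. Let $(W',J')$ be an independent copy of $(W,J)$. Combining (\ref{eq:holder})--(\ref{eq:pinch}) with Jensen's inequality yields
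\begin{equation}\label{eq:eight}
\big(\E_U\|AM_UB^\dagger\|_1\big)^8\le\E\tr\big[\cP_{W,J}(X)\,\cP_{W',J'}(X)\big].
\end{equation}
The trace on the right is always at most $1$, because pinching contracts the $2$-norm.

\emph{Comparing two bases.} Call a block $p$ \emph{good} if $p\in J\cap J'$ and $W_p,W_p'$ are unbiased. The blocks are independent, and each fails to be good with probability at most $4q^{-5t/16}$. The probability that fewer than $\beta/2$ blocks are good is therefore at most
\begin{equation}\label{eq:bad}
2^\beta\big(4q^{-5t/16}\big)^{\beta/2}=\big(16q^{-5t/16}\big)^{\beta/2}\le q^{-t\beta/8}\le2^{-tn/16}.
\end{equation}

Let $p$ be good. Both $\Pi_\chi^{W_p}$ and $\Pi_{\chi'}^{W'_p}$ are block diagonal in $\mathbf z'$. Once $\mathbf z'$ and the weight are fixed, $\mathbf z$ is determined up to order. For each $\mathbf z'$, the product of the two projectors thus has the norm of a submatrix of $(W_p^\dagger W_p')^{\otimes a}$ with at most $a!$ rows and at most $a!$ columns. Its entries have modulus at most $q^{-a/4}$. Since $a\le q^{1/8}$,
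\begin{equation}\label{eq:overlap}
\big\|\Pi_\chi^{W_p}\Pi_{\chi'}^{W_p'}\big\|\le a!\,q^{-a/4}\le q^{-a/8}.
\end{equation}

Suppose at least $\beta/2$ blocks are good. The positive operator $\cP_{W,J}(X)$ has an eigenbasis in which each vector has a definite weight, with respect to $W$, on every good block. The same holds for $\cP_{W',J'}(X)$ with respect to $W'$. By (\ref{eq:overlap}), vectors from these two bases have squared overlap at most $q^{-a\beta/8}\le2^{-kn/32}$. Both operators have trace $\tr X\le\sqrt r$, so the trace in (\ref{eq:eight}) is at most $r2^{-kn/32}$.

Together with (\ref{eq:bad}), this bounds (\ref{eq:eight}) by $2^{-tn/16}+r2^{-kn/32}$. Taking eighth roots completes the proof.
\end{proof}

\section{Streams and diagrams}\label{app:stream}

We begin with a moment bound. If $g$ is a circular complex Gaussian vector with covariance $I/d$, then $\E\|g\|^{2a}=\prod_{l<a}(1+l/d)\le e^{a^2/(2d)}$. Since $\|\hat g\|^2=(1+\|g\|^2)/2$, convexity gives $\E\|\hat g\|^{4N}\le2$ whenever $N\le\sqrt d/2$. By H\"older's inequality,
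\begin{equation}\label{eq:moment}
\E\prod_{l=1}^{a}\|\hat g_l\|\le2\qquad(a\le4N)
\end{equation}
for any vectors $g_l$ with this marginal law, however they are correlated.

\begin{proposition}\label{prop:stream}
Consider an $(S,T)$-learner and an integer $\ell\ge1$ with $N=2T^2\ell\le\sqrt d/2$. There are labels $e,\sigma$ and a streaming measurement $\Lambda$ on $N$ registers, with $S$ qubits of memory, such that for all $U$
\[
\max\big\{\|p_U-\Lambda(\rho_U)\|_1,\ \|p_0-\Lambda(\rho_0)\|_1\big\}\le\frac{80T^2}{\ell}+\frac{3N}{\sqrt d}.
\]
\end{proposition}

\begin{proof}
By padding, assume that there are exactly $T$ pairs and $T$ queries. A query is the product of the $2T$ unitaries $\exp(-\mathrm{i}\pi\,Q_v\otimes\proj{\hat v})$. We simulate each of them by density matrix exponentiation \cite{LMR}. Take a fresh register in the state $\ket{\hat v}$, apply $\exp(-\mathrm{i}\theta\,Q_v\otimes\Sw)$ with $\theta=\pi/\ell$, and discard the register. Here $\Sw$ exchanges the fresh register with the query register.

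This channel agrees with conjugation by $\exp(-\mathrm{i}\theta\,Q_v\otimes\proj{\hat v})$ to first order in $\theta$. Both Hamiltonians have norm at most one, so each Taylor remainder has diamond norm at most $2\theta^2$. Repeating $\ell$ times therefore simulates the unitary with error at most $4\pi^2/\ell\le40/\ell$. The total error is at most $80T^2/\ell$. The $N$ registers are consumed in a fixed order, which defines $e$ and $\sigma$, and only the learner's $S$ qubits are kept between them. This defines $\Lambda$.

It remains to replace Haar vectors by Gaussian ones. For both correct and independent labels, the vectors $v_i=g_i/\|g_i\|$ have the law of the training states in the stream. We have
\[
\big\|\proj{\hat g_i}-\proj{\hat v_i}\big\|_1\le\big|\|g_i\|-1\big|\,(1+\|\hat g_i\|)
\]
and $\E(\|g_i\|-1)^2\le\E(\|g_i\|^2-1)^2=1/d$. Replace the registers one at a time. By Cauchy--Schwarz and (\ref{eq:moment}), the $i$-th replacement changes the average state in trace norm by at most
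\[
\E\Big[\big|\|g_i\|-1\big|\,(1+\|\hat g_i\|)\prod_{l<i}\|\hat g_l\|^2\Big]\le\frac{2\sqrt2}{\sqrt d}.
\]
Summing over $i$ and applying $\Lambda$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:class}
Let $N\le\sqrt d/2$, and let $\Lambda$ be a streaming measurement with $S$ qubits of memory. Let $\Sigma$ be a marked set with parameters $\tau,k,j$, where $1\le k\le G$. Then (\ref{eq:class}) holds with $r=2^S$. If $\tau=N$, it also holds with $r=1$.
\end{proposition}

\begin{proof}
\emph{Summing the unmarked arrows.} Let $(g_i')$ be a Gaussian family whose past members are distributed as in $\rho_0$ and whose future members are distributed as in $\rho_U$, with the past independent of the future. The arrows with nonzero covariance in this family are exactly the unmixed arrows inside the past and the arrows inside the future. Applying Wick's formula to this family shows that
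\begin{equation}\label{eq:resum}
Y_\Sigma=(2d)^{-k-j}\,\E\Big[\bigotimes_{(i\to i')\in\Sigma}U^{\sigma(i')-\sigma(i)}\ \otimes\bigotimes_{i'\notin\mathrm{heads}(\Sigma)}\ket{\hat g'_{i'}}\ \otimes\bigotimes_{i\notin\mathrm{tails}(\Sigma)}\bra{\hat g'_i}\Big].
\end{equation}
The powers of two agree because the $2(N-k-j)$ kets and bras each contain a factor $2^{-1/2}$.

Fix the independent Gaussian vectors from which $(g'_i)$ is built. Let $w$ be the product of the norms of the kets and bras in (\ref{eq:resum}). It does not depend on $U$, and $2^{-k-j}\E w\le1$ by (\ref{eq:moment}). It therefore suffices to prove the bound for the operator $\tilde Y$ given by $d^{-k-j}$ times the bracket, with all kets and bras normalized.

Suppose that $j_1$ marked arrows go from the past to the future and $j_2$ go from the future to the past. Put $E_1=\cH^{\otimes j_1}$ and $E_2=\cH^{\otimes j_2}$, and let $\Sw:E_1\otimes E_2\to E_2\otimes E_1$ be the swap. Then
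\[
\tilde Y=d^{-k-j}\,(V_1\otimes V_1')\,(M_U\otimes\Sw)\,(V_2\otimes V_2')^\dagger ,
\]
where $M_U$ is the tensor product of the $k$ factors $U^{\pm1}$ inside the past, and
\begin{align*}
V_1&:\cH^{\otimes k}\otimes E_2\to\text{past}, & V_1'&:E_1\to\text{future},\\
V_2&:\cH^{\otimes k}\otimes E_1\to\text{past}, & V_2'&:E_2\to\text{future}
\end{align*}
are isometries. The maps $V_1,V_1'$ put their arguments at the marked heads and fill the other registers with the normalized vectors. The maps $V_2,V_2'$ do the same for the marked tails. Any factor $U^{\pm1}$ on an arrow between past and future is absorbed into $V_1'$ or $V_2'$. Thus $V_1$ and $V_2$ do not depend on $U$.

\emph{Using the memory bound.} The map $\Lambda$ can be carried out by first applying to the past a channel of the form
\[
Z\mapsto\sum_\nu\proj\nu\otimes L_\nu ZL_\nu^\dagger,\qquad\sum_\nu L_\nu^\dagger L_\nu=I,\qquad\operatorname{rank}L_\nu\le r,
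\]
and then applying another channel to the result and the future. For $r=2^S$, let $\nu$ consist of the record at time $\tau$ and a Kraus index. For $\tau=N$ and $r=1$, refine the whole measurement into rank-one elements.

Put $A_\nu=L_\nu V_1$ and $B_\nu=L_\nu V_2$. Then $\sum_\nu\|A_\nu\|_2^2=d^{k+j_2}$ and $\sum_\nu\|B_\nu\|_2^2=d^{k+j_1}$, so
\begin{equation}\label{eq:mass}
\sum_\nu\|A_\nu\|_2\|B_\nu\|_2\le d^{k+j/2}.
\end{equation}
Channels contract the trace norm of all operators, Hermitian or not, and the isometries $V_1',V_2'$ preserve it. Hence
\begin{equation}\label{eq:Z}
\|\Lambda(\tilde Y)\|_1\le d^{-k-j}\sum_\nu\|Z_\nu\|_1,\qquad
Z_\nu=(A_\nu\otimes I_{E_1})(M_U\otimes\Sw)(B_\nu\otimes I_{E_2})^\dagger .
\end{equation}

\emph{The first bound.} Apply Proposition~\ref{prop:expand} to $A_\nu\otimes I_{E_1}$ and $(B_\nu\otimes I_{E_2})(I\otimes\Sw^\dagger)$. These maps do not depend on $U$ and have rank at most $rd^j$. We get
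\[
\E_U\|Z_\nu\|_1\le\eta(k,rd^j)\,d^{j/2}\,\|A_\nu\|_2\|B_\nu\|_2 .
\]
With (\ref{eq:mass}) and (\ref{eq:Z}), this gives $\E_U\|\Lambda(\tilde Y)\|_1\le\eta(k,rd^j)$.

\emph{The second bound.} Fix $U$ and $\nu$. For $z$ in an orthonormal basis of $\cH^{\otimes k}$, put $A^{z}=A_\nu(M_U\ket z\otimes I_{E_2})$ and $B^{z}=B_\nu(\ket z\otimes I_{E_1})$. Then
\[
Z_\nu=\sum_z(A^z\otimes I_{E_1})\,\Sw\,(B^{z}\otimes I_{E_2})^\dagger .
\]
The summand sends $\phi\otimes\psi$ to $A^z\psi\otimes(B^{z})^\dagger\phi$. Its trace norm is therefore
\[
\|A^z\|_1\|B^z\|_1\le r\|A^z\|_2\|B^z\|_2 .
\]
Cauchy--Schwarz over $z$ gives $\|Z_\nu\|_1\le r\|A_\nu\|_2\|B_\nu\|_2$. With (\ref{eq:mass}) and (\ref{eq:Z}), this gives $\|\Lambda(\tilde Y)\|_1\le rd^{-j/2}$.
\end{proof}

\section{Learning with enough qubits}\label{app:upper}

For constant $\epsilon$, the following bound is a consequence of Theorem A.2 of Ref.~\cite{COPW}, applied to swap tests over a net of circuits. We give a direct proof for completeness. It is an operator form of the exponential weights argument. It uses the integral measurement of Ref.~\cite{BT} and, like Ref.~\cite{COPW}, averages over the number of copies.

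\begin{proposition}\label{prop:upper}
For some $m_0=O(\epsilon^{-2}G\log(2nG/\epsilon))$, the class $\cC_{n,G}$ can be $(\epsilon,\delta)$-PAC learned with $O(nm_0)$ qubits and $O(m_0\log(2/\delta)+\epsilon^{-4}\log^2(2/\delta))$ training pairs, each prepared at most once.
\end{proposition}

\begin{proof}
Discretize each gate to precision $\epsilon/(4G)$ and allow all gate positions. This gives a set of $M$ circuits, with $\ln M=O(G\log(2nG/\epsilon))$, one of which satisfies $\|V_*-U\|\le\epsilon/4$. For $V$ in this set, put $\lambda(V)=1-\E|\bra yV\ket x|^2$. This is the mean squared loss, so $R(V)\le\sqrt{\lambda(V)}$ and $\lambda(V_*)\le\epsilon^2/16$.

A fresh pair is in the state $\rho=\E\,\proj x\otimes\proj y$. Let $A_V$ be the projector for rejection in the swap test between $Vx$ and $y$, so that $\tr\rho A_V=\lambda(V)/2$. Define
\[
w_V=I-\tfrac12A_V,\qquad Z_k=\sum_Vw_V^{\otimes k},\qquad
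E_V^{(k)}=\int_0^\infty(Z_k+\theta)^{-1}w_V^{\otimes k}(Z_k+\theta)^{-1}\,\mathrm{d}\theta .
\]
Each $Z_k$ is positive definite. The operators $E_V^{(k)}$ are positive and sum to the identity, so they form a measurement on $k$ pairs.

The integral is the derivative of the operator logarithm at $Z_k$ in the direction $w_V^{\otimes k}$. Since $Z_{k+1}=Z_k\otimes I-\frac12\sum_Vw_V^{\otimes k}\otimes A_V$, operator concavity of the logarithm gives
\[
\ln Z_{k+1}\le\ln Z_k\otimes I-\tfrac12\sum_VE_V^{(k)}\otimes A_V .
\]
Put $\Phi_k=\tr\rho^{\otimes k}\ln Z_k$, and let $\lambda_k$ be the expectation of $\lambda(V)$ when $V$ is the outcome of the measurement on $k$ pairs. The last inequality gives $\lambda_k\le4(\Phi_k-\Phi_{k+1})$. We have $\Phi_0=\ln M$. Operator monotonicity and $Z_{m_0}\ge w_{V_*}^{\otimes m_0}$ give $\Phi_{m_0}\ge-\frac12m_0\lambda(V_*)\ln2$. For $m_0=\lceil32\epsilon^{-2}\ln M\rceil$, it follows that
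\[
\frac1{m_0}\sum_{k=0}^{m_0-1}\lambda_k\le\frac{4\ln M}{m_0}+2\lambda(V_*)\ln2\le\frac{\epsilon^2}{4}.
\]

The learner picks $k\in\{0,\dots,m_0-1\}$ uniformly, stores $k$ fresh pairs and measures them. This takes $O(nm_0)$ qubits, including $\lceil\log M\rceil$ for the outcome. By Markov's inequality, the outcome has $\lambda(V)\le\epsilon^2/2$ with probability at least $1/2$. After $\lceil\log(2/\delta)\rceil$ repetitions, some candidate has this property except with probability $\delta/2$.

Finally, estimate $\lambda$ for every candidate to within $\epsilon^2/4$ by swap tests on fresh pairs. By Hoeffding's inequality, $O(\epsilon^{-4}\log(2/\delta))$ tests per candidate make the total failure probability of the estimates at most $\delta/2$. The candidate with the least estimate then has $\lambda(V)\le\epsilon^2$, and hence $R(V)\le\epsilon$.
\end{proof}

\end{document}
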